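# Optimal Accuracy for Private Continual Cardinality Estimation in Fully Dynamic Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andersson, Jain and Sivakumar (2026) reduce private cardinality estimation in fully dynamic streams to a continual counting problem. In that problem, neighboring streams of length $T$ differ by a vector with interval sums at most $D$ and $\ell_1$ norm at most $k$. They obtain error $(\frac1\pi+o(1))\sqrt{kD}\,\ln T$ under $\frac12$-zCDP, and leave lower bounds for general mechanisms open.

We determine the optimal error. When $D$ divides $k$, it is
$$\sqrt{kD}\,\Big(\frac1\pi\ln\frac{DT}{k}+O(1)\Big),$$
and a slightly modified formula holds for all $k$ and $D$. An explicit Toeplitz factorization attains this error. The matching lower bound holds for every mechanism, including nonlinear, biased and offline ones, and it applies directly to counting distinct elements and triangles. We also prove the conjecture of Andersson et al. on the square-root factorization, and approach the optimal leading constant in logarithmic space. Under pure differential privacy, we show that the optimal error is $\Theta(k\log^{3/2}(DT/k)/\varepsilon)$ once $DT/k$ exceeds a constant.

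## 1 Introduction

In the continual observation model [DNPR10, CSS11], a mechanism publishes a statistic after every time step, and the whole sequence of outputs must be differentially private. We study cardinality statistics of *fully dynamic* streams, where each step may insert and delete many items. Our examples are the number of distinct elements ($\mathsf{CountDistinct}$), the vertex degrees of a graph ($\mathsf{DegreeCount}$), and its number of triangles ($\mathsf{TriangleCount}$).

**Reductions to Continual Counting.** The usual approach gives the successive differences of the statistic to a private mechanism for prefix sums. Jain et al. [JKRSS23] did so for $\mathsf{CountDistinct}$ with the binary tree mechanism. Their error is $O(\sqrt k\log T)$ when no item changes its presence more than $k$ times. Andersson, Jain and Sivakumar [AJS26] observed that, in all three problems, one item or edge changes the difference stream by a vector in
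$$\mathcal S_{D,k}=\Big\{\Delta\in\mathbb Z^T:\ \Big|\sum_{t=i}^j\Delta_t\Big|\le D\text{ for all }i\le j,\quad \|\Delta\|_1\le k\Big\}.$$
Their main theorem shows that the square-root factorization has error $(\frac1\pi+o(1))\sqrt{kD}\ln T$ on such streams.

**Gaps in the Known Bounds.** This bound is not optimal for large $k$. Indeed, [AJS26] give three different mechanisms, and each has the best bound in some range of $k$. They conjecture that the true error of the square-root factorization has order $\sqrt{kD\log(DT/k)\log T}$, and they ask for general lower bounds. This leads to the following question.

> *What is the smallest error that any private mechanism can achieve on $\mathcal S_{D,k}$-streams?*

We answer it for every $T$, $k$ and $D$, with the exact leading constant. The answer is smaller than the conjectured error of the square-root factorization.

## 2 Our Results

We assume $1\le D\le k\le DT$ throughout. This loses nothing, since $\mathcal S_{D,k}=\mathcal S_{k,k}$ for $k<D$ and $\mathcal S_{D,k}=\mathcal S_{D,DT}$ for $k>DT$. Write $k=qD+\kappa$ with $0\le\kappa<D$, and set
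$$V=qD^2+\kappa^2,\qquad N=\frac{D^2T}{V},\qquad n=\lceil N\rceil .$$
Then $kD/2\le V\le kD$ and $1\le N\le T$. If $D$ divides $k$, and in particular if $D=1$, then $V=kD$ and $N=DT/k$.

As in [AJS26], error means the root maximum squared error $\mathsf{MaxSE}$ or the root mean squared error $\mathsf{MeanSE}$. Our upper bounds hold for the first and our lower bounds for the second, so each applies to both.

**Table 1.** Leading terms of the error under $\frac12$-zCDP.

| Problem | Main bound of [AJS26] | Our upper bound | Our lower bound |
|---|---|---|---|
| $\mathsf{CountDistinct}$ | $\frac1\pi\sqrt k\ln T$ | $\frac1\pi\sqrt k\ln\frac Tk$ | $\frac1\pi\sqrt k\ln\frac Tk$ |
| $\mathsf{DegreeCount}$ | $\frac{\sqrt2}\pi\sqrt k\ln T$ | $\frac{\sqrt2}\pi\sqrt k\ln\frac Tk$ | $\frac1\pi\sqrt k\ln\frac Tk$ |
| $\mathsf{TriangleCount}$ | $\frac1\pi\sqrt{k(D+1)}\ln T$ | $\frac1\pi\sqrt V\ln N$ | $\frac1\pi\sqrt V\ln N$ |

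**Counting Distinct Elements.** Here $k$ bounds the *flippancy*, the number of times an item changes its presence. The mechanism is private on all streams. Its error is optimal up to an additive $O(\sqrt k)$.

**Degree Histograms.** Here $k$ bounds the number of updates to an edge. The mechanism is again private on all streams. The leading terms of our two bounds differ by a factor $\sqrt2$.

**Triangle Counting.** Here degrees are at most $D+1$, and $k$ bounds the total variation over time of the number of triangles on an edge. As in [AJS26], privacy holds only among streams satisfying these constraints. The error is optimal up to an additive $O(\sqrt V)$.

Our lower bounds for these problems concern guarantees that hold for every size of the universe or graph. All of the upper bounds above are of this kind.

### 2.1 Low-Space and Pure-DP Error Bounds

The low-space mechanism of [AJS26] has leading term $0.609\sqrt{kD\log(DT/k)\log T}$. We come within any fixed factor $1+\eta$ of our upper bound while storing $O(\log 2N)$ numbers. As in that paper, this count excludes the memory needed to compute the difference stream and to enforce the bound $k$.

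Under $\varepsilon$-DP, their bound is $O(k\log(DT/k)\sqrt{\log T}/\varepsilon)$. We improve it to $O(k\log^{3/2}(2N)/\varepsilon)$ and prove a matching lower bound.

## 3 Technical Overview

### 3.1 Overview of Framework

Theorem 3.1 of [AJS26] bounds the sensitivity of a monotone Toeplitz matrix by $\sqrt{kD}$ times the norm of its first column. We show that only the first $n$ entries of that column matter.

**Theorem 3.1 (Sensitivity).** *Let $R\in\mathbb R^{T\times T}$ be lower-triangular Toeplitz with diagonals $r_0\ge\dots\ge r_{T-1}\ge0$. Then*
$$\max_{\Delta\in\mathcal S_{D,k}}\|R\Delta\|_2^2\ \le\ V\sum_{t=0}^{n-1}r_t^2 .$$

This leaves us free to enlarge the later diagonals of the right factor in exchange for a smaller left factor. Doing so gives our main result.

**Theorem 3.2 (Optimal error under zCDP).** *Consider $\rho$-zCDP continual counting on $\mathcal S_{D,k}$-streams of length $T$.*

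1. *An explicit lower-triangular Toeplitz factorization achieves*
$$\mathsf{MaxSE}\le\sqrt{\frac V{2\rho}}\Big(\frac{\ln n}{\pi}+1.22\Big).$$
2. *If $N\ge3$, every mechanism has*
$$\mathsf{MeanSE}^2\ge\frac V{2\rho}\cdot\frac{\ln^2(N/3)}{\pi^2}-\frac{D^2}{3}\lceil\log N\rceil .$$
3. *If $\rho\le1$, every mechanism has $\mathsf{MeanSE}^2\ge V/(96\rho N)$.*

*Consequently, for $\rho\le1$, the optimal error in either metric satisfies*
$$\mathsf{OPT}=\sqrt{\frac V{2\rho}}\Big(\frac{\ln N}\pi+O(1)\Big)\qquad\text{and}\qquad \mathsf{OPT}=\Theta\Big(\sqrt{\frac{kD}{\rho}}\,\log\frac{2DT}k\Big),$$
*with absolute implied constants.*

**Theorem 3.3 (Low space).** *For $0<\eta\le\frac12$, the bound in Theorem 3.2(1) can be achieved up to a factor $1+4\eta$ using $O(\log(1/\eta)\log(N/\eta))$ stored reals and as many operations per step.*

**Theorem 3.4 (Optimal error under pure DP).** *There is an $\varepsilon$-DP mechanism for $\mathcal S_{D,k}$-streams with $\mathsf{MaxSE}=O(k\log^{3/2}(2N)/\varepsilon)$. There is also an absolute constant $C$ such that, for $N\ge C$ and $\varepsilon\le1$, every $\varepsilon$-DP mechanism has $\mathsf{MeanSE}=\Omega(k\log^{3/2}(N)/\varepsilon)$.*

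### 3.2 Techniques Used in Proofs

**Techniques for Toeplitz Factorizations.** A monotone Toeplitz matrix is a nonnegative combination of sliding-window matrices. On a sensitivity vector, the inner product of two windows is at most $V$ times the shorter window length. It is also at most $D^2T$. The two bounds meet at length $N$, which gives Theorem 3.1. We then damp the left factor of the square root so that it decays after about $N$ steps.

**Techniques for the zCDP Lower Bound.** We reduce to additive noise and hide one jump in each of about $k/D$ blocks of time. Privacy allows the output to contain at most $\rho$ nats of information about all the jump locations together. We reveal each location one binary digit at a time, and apply a Cramér–Rao inequality for KL divergence to each digit. A single digit carries only a small signal, so this step preserves the leading constant.

**Techniques for Pure DP.** Averaging over blocks produces one block whose noise has privacy cost $O(\varepsilon D/k)$ *on average*. Plünnecke's sumset inequality converts it into noise with a comparable worst-case guarantee. The known lower bound for standard continual counting then applies.

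## 4 Related Work

**Factorization Mechanisms for Continual Counting.** The square-root factorization was analyzed in [FHU23, HUU23, HKU25]. For $k=D=1$, the best factorization error is now known to be $\frac1\pi\ln T+0.7019\ldots+o(1)$ [HKUU26]. In that case it is sharper than our upper bound.

The damped series $\sqrt{1-\lambda z}$ was used for private learning in [CDP+24]. There it filters the noise added to individual increments, whereas here its reciprocal filters the noise added to prefix sums. Saving space through a quadrature-based rational approximation of the square root is an idea of [DMP+24].

**Lower Bounds.** Reductions to input-independent noise go back to [BDKT12, ENU20]. Nikolov and Tang [NT24] use variance inequalities to prove near-optimality of Gaussian noise among unbiased mechanisms. Nuclear-norm bounds for prefix sums, and the associated test vectors, appear in [MNT20, HUU23].

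Bairaktari, Dahl and Larsen [BDL26] and Harrison and Leeman [HL26] recently determined the asymptotic error of standard continual counting. Their attacks also follow a change down a tree. We use the theorem of [HL26] as a black box in Section 8, and nowhere else.

**Comparison to Directly Related Work.** The closest work is [AJS26]. We use its model, its reductions from cardinality problems, and its decomposition into alternating vectors. It also uses random sensitivity vectors, to bound the square-root factorization from below when $k/D=O(T^{1/3})$. Jain et al. [JKRSS23] showed, with one update per step and for a range of $k$, that the factor $\sqrt k$ is necessary up to logarithmic factors. Neither paper determines the optimal dependence on $T$.

## 5 Preliminaries

We write $[m]=\{0,\dots,m-1\}$ and $\log=\log_2$. Unmarked vector norms are Euclidean, and $e_t$ is a standard basis vector. The matrix $A$ is the lower-triangular all-ones matrix of the relevant size.

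Streams $x,x'\in\mathbb Z^T$ are neighbors if $x-x'\in\mathcal S_{D,k}$. A mechanism $M$ is $\rho$-zCDP if its output laws on neighbors have Rényi divergence at most $a\rho$ at every order $a>1$ [BS16]. Their KL divergence is then at most $\rho$. It is $\varepsilon$-DP if every event has probabilities within a factor $e^\varepsilon$ on neighbors. The error metrics are
$$\mathsf{MaxSE}^2=\sup_x\max_t\mathbb E\,(M(x)-Ax)_t^2,\qquad \mathsf{MeanSE}^2=\sup_x\tfrac1T\,\mathbb E\|M(x)-Ax\|^2 .$$

### 5.1 Factorization Mechanism

Let $A=LR$ and $\mathsf{sens}(R)=\max_{\Delta\in\mathcal S_{D,k}}\|R\Delta\|$. For any $S\ge\mathsf{sens}(R)$, releasing $Ax+L\zeta$ with $\zeta\sim\mathcal N(0,\frac{S^2}{2\rho}I)$ is $\rho$-zCDP [BS16]. This release can be made online. Its $\mathsf{MaxSE}$ is $\|L\|_{2\to\infty}S/\sqrt{2\rho}$, where $\|L\|_{2\to\infty}$ is the largest row norm.

We identify a power series with the lower-triangular Toeplitz matrix of its first $T$ coefficients. Thus $A=1/(1-z)$, and $\sqrt A=\sum_tb_tz^t$ with $b_t=4^{-t}\binom{2t}t$. Put $\Gamma_m=\sum_{t<m}b_t^2$. For $t,m\ge1$ we have
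$$\frac1{\pi(t+1)}\le b_t^2\le\frac1{\pi t},\qquad \sum_{s<t}b_s=2tb_t,\qquad \Gamma_m\le\frac{\ln m}\pi+1.067. \tag{1}$$
The inequalities are from [HKU25, Lemma 4 and Theorem 3]. The identity follows by induction from $b_t=(1-\frac1{2t})b_{t-1}$. The first inequality also gives $\Gamma_m\ge\frac1\pi\ln(m+1)$ for all $m\ge0$.

### 5.2 A Family of Sensitivity Vectors

Let $D_1=\dots=D_q=D$. If $\kappa>0$, add $D_{q+1}=\kappa$. Put $N_i=TD_i^2/V$ and $m_i=\lfloor N_i\rfloor$. Since $\sum_iN_i=T$, consecutive blocks of lengths $m_i$ fit inside $[T]$. Only block $q+1$ can be empty.

Given a position $\tau_i\in[m_i]$ in each nonempty block, let $\Delta^\tau$ equal $(-1)^{i-1}D_i$ at that position and zero elsewhere. Then $\Delta^\tau\in\mathcal S_{D,k}$ and $A\Delta^\tau\in\{0,\dots,D\}^T$. Since $\kappa^2\ln(D^2/\kappa^2)\le D^2/e\le V/e$, we have
$$\sum_iD_i^2\ln N_i\ge V(\ln N-1/e). \tag{2}$$

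## 6 Toeplitz Factorizations

This section proves the zCDP upper bounds. We first establish Theorem 3.1 and apply it to the square root. We then construct the optimal factorization and its low-space version.

### 6.1 Upper Bounding the Sensitivity

Let $B_i=1+z+\dots+z^{i-1}$. Each entry of $B_i\Delta$ is an interval sum of $\Delta$.

**Lemma 6.1.** *If all interval sums of $u$ and $v$ lie in $[-1,1]$, then*
$$|\langle B_iu,B_jv\rangle|\le\min(i,j)\min(\|u\|_1,\|v\|_1).$$

*Proof.* Setting $u_t=0$ for $t<0$, we have
$$(B_j^\top B_iu)_s=\sum_{t=s}^{\min(s+j,T)-1}\ \sum_{a=0}^{i-1}u_{t-a}.$$
This is a sum of at most $j$ interval sums of $u$. After exchanging the summations, it is a sum of $i$ interval sums. Its absolute value is therefore at most $\min(i,j)$, which gives the bound with $\|v\|_1$. The bound with $\|u\|_1$ is symmetric. ∎

*Proof of Theorem 3.1.* Fix $\Delta\in\mathcal S_{D,k}$. Let $g=A\Delta$ and $g_{-1}=0$. All values of $g$, including $g_{-1}$, lie in an integer interval $[a,a+D]$. As in [AJS26, Lemma 7.2], define for $\ell=a+1,\dots,a+D$
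$$\Delta^{(\ell)}_t=\mathbf 1[g_t\ge\ell]-\mathbf 1[g_{t-1}\ge\ell],\qquad k_\ell=\|\Delta^{(\ell)}\|_1 .$$
These vectors sum to $\Delta$ and have interval sums in $[-1,1]$. Also $\sum_\ell k_\ell=\|\Delta\|_1\le k$.

Let $c_h=|\{\ell:k_\ell\ge h\}|$ for $h\ge1$. Then $c_h\le D$ and $\sum_hc_h\le k$. By convexity,
$$\sum_{\ell,\ell'}\min(k_\ell,k_{\ell'})=\sum_hc_h^2\le qD^2+\kappa^2=V .$$
Lemma 6.1 now gives $\langle B_i\Delta,B_j\Delta\rangle\le V\min(i,j)$. Both vectors have entries in $[-D,D]$, so their inner product is also at most $D^2T\le Vn$.

Put $r_T=0$ and $w_i=r_{i-1}-r_i\ge0$, so that $R=\sum_{i=1}^Tw_iB_i$. Then
$$\|R\Delta\|^2\le V\sum_{i,j}w_iw_j\min(i,j,n)=V\sum_{t<n}\Big(\sum_{i>t}w_i\Big)^2=V\sum_{t<n}r_t^2. \qquad∎$$

### 6.2 The Square-Root Factorization

The next corollary proves the conjecture stated after Theorem 3.2 of [AJS26]. It also extends their lower bound to all $k$.

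**Corollary 6.2.** *We have $\frac V\pi(\ln N-9)\le\mathsf{sens}(\sqrt A)^2\le V(\frac1\pi\ln n+1.067)$. Hence, as $N\to\infty$, both errors of the square-root factorization are $(\frac1\pi+o(1))\sqrt{V\ln N\ln T/(2\rho)}$.*

*Proof.* The upper bound follows from Theorem 3.1 and (1).

For the lower bound, take $\Delta^\tau$ with every $\tau_i=0$, and let $m=\lfloor N\rfloor$. At offset $t$ in block $i$, the jump of that block contributes $\pm D_ib_t$ to $\sqrt A\Delta^\tau$. Earlier jumps contribute an alternating sum with decreasing terms, of absolute value at most $Db_m$. By (1), the squared norm on block $i$ is at least
$$D_i^2\Gamma_{m_i}-2D^2b_m\sum_{t<m}b_t\ \ge\ \frac{D_i^2\ln N_i-4D^2}\pi .$$
Sum over $i$, using (2) and $(q+1)D^2\le2V$.

For the last statement, the maximum and the mean of the squared row norms of $\sqrt A$ are both $\frac1\pi\ln T+O(1)$. ∎

### 6.3 An Optimal Factorization

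*Proof of Theorem 3.2(1).* Set
$$\lambda=\sqrt{1-1/n},\qquad L=\frac1{\sqrt{1-\lambda z}},\qquad R=\frac{\sqrt{1-\lambda z}}{1-z}.$$
Then $LR=A$ and $\frac1{2n}\le1-\lambda\le\frac1{2n-1}$. The coefficients of $L$ are $\lambda^tb_t$, so
$$\|L\|_{2\to\infty}^2\le1+\frac1\pi\sum_{t\ge1}\frac{\lambda^{2t}}t=1+\frac{\ln n}\pi. \tag{3}$$

Write $\sqrt{1-z}=1-\sum_{j\ge1}a_jz^j$, where $a_j=b_{j-1}-b_j=b_{j-1}/(2j)$. The coefficients of $R$ are
$$r_t=1-\sum_{j=1}^ta_j\lambda^j=b_t+\sum_{j=1}^ta_j(1-\lambda^j).$$
They are nonincreasing and nonnegative. Since $1-\lambda^j\le j(1-\lambda)$ and $\sum_{j\le t}ja_j=tb_t$, we have $r_t\le b_t(1+(1-\lambda)t)$. Therefore, by (1),
$$\sum_{t<n}r_t^2\le\Gamma_n+\frac1\pi\Big(2(1-\lambda)(n-1)+(1-\lambda)^2\frac{n(n-1)}2\Big)\le\Gamma_n+\frac9{8\pi}\le\frac{\ln n}\pi+1.43. \tag{4}$$
Theorem 3.1 bounds $\mathsf{sens}(R)^2$ by $V$ times (4). The geometric mean of the right sides of (3) and (4) is at most their arithmetic mean, which is below $\frac1\pi\ln n+1.22$. ∎

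### 6.4 A Low-Space Implementation

**Lemma 6.3.** *For $0<\eta\le\frac12$, there is a function $F(x)=\sum_{i=1}^dw_i/(x+y_i)$ with $w_i,y_i>0$ and $d=O(\log(1/\eta)\log(n/\eta))$ such that $|\sqrt x\,F(x)-1|\le\eta$ whenever $\operatorname{Re}x>0$ and $\frac1{2n}\le|x|\le2$.*

*Proof.* Let $f(u)=\frac1\pi\sqrt x\,e^{u/2}/(x+e^u)$. Since $|x+e^u|\ge\max(|x|,e^u)$, we have $|f(u)|\le\frac1\pi e^{-|u-\ln|x||/2}$. Euler's integral $\int_0^\infty\frac{y^{a-1}}{x+y}dy=\pi x^{a-1}/\sin\pi a$ gives
$$\hat f(\omega)=\int f(u)e^{\mathrm i\omega u}du=\frac{x^{\mathrm i\omega}}{\cosh\pi\omega},\qquad|\hat f(\omega)|\le2e^{-\pi|\omega|/2}.$$
Take $s=\pi^2/\ln(1+8/\eta)$, which is less than $3.5$. By Poisson summation,
$$\Big|s\sum_{j\in\mathbb Z}f(js)-1\Big|\le\frac4{e^{\pi^2/s}-1}=\frac\eta2 .$$
Put $H=2\ln(8/\eta)$, and keep only the terms with $-\ln(2n)-H\le js\le\ln2+H$. The discarded terms contribute at most
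$$\frac{2s}\pi\cdot\frac{e^{-H/2}}{1-e^{-s/2}}\le\frac2\pi(2+s)e^{-H/2}\le\frac\eta2 .$$
The remaining sum has the form $\sqrt xF(x)$, with the stated number of terms. ∎

*Proof of Theorem 3.3.* Let $\psi(z)=\sqrt{1-\lambda z}\,F(1-\lambda z)$. It is analytic on the closed unit disc, where $|\psi-1|\le\eta$. By Parseval's identity, the Toeplitz matrices of $\psi$ and $1/\psi$ have operator norms at most $1+\eta$ and $1/(1-\eta)$.

Use the factors $\tilde L=L\psi$ and $\tilde R=\psi^{-1}R$. The error bound grows by a factor at most $\frac{1+\eta}{1-\eta}\le1+4\eta$. Moreover,
$$\tilde L=F(1-\lambda z)=\sum_{i=1}^d\frac{w_i}{1+y_i}\cdot\frac1{1-\theta_iz},\qquad\theta_i=\frac\lambda{1+y_i}.$$
So $(\tilde L\zeta)_t$ is a fixed linear combination of $d$ registers, updated by $s_i\leftarrow\theta_is_i+\zeta_t$. ∎

## 7 Lower Bounds for All Mechanisms

We prove the lower bounds for an auxiliary problem that embeds in each of our applications. Let
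$$\mathcal G=\{g\in\{0,\dots,D\}^T:A^{-1}g\in\mathcal S_{D,k}\}.$$
In the *histogram problem* of size $\nu$, the input is $w\in\{0,\dots,\nu\}^{\mathcal G}$ and the target is $y(w)=\sum_gw_gg$. Neighboring inputs differ by one in one coordinate.

Call $\alpha$ *attainable* if, for every $\nu$, some private mechanism $M_\nu$ satisfies $\mathbb E\|M_\nu(w)-y(w)\|^2\le T\alpha^2$ for all $w$. The $\mathsf{MeanSE}$ of any mechanism for $\mathcal S_{D,k}$-streams is attainable, because we can run that mechanism on $A^{-1}y(w)$.

### 7.1 A Reduction to Additive Noise

**Lemma 7.1.** *If $\alpha$ is attainable under $\rho$-zCDP, there is a random $Z\in\mathbb R^T$ with $\mathbb E\|Z\|^2\le T\alpha^2$ and $\mathrm{KL}(Z+g\,\|\,Z)\le\rho$ for every $g\in\mathcal G$.*

*If $\alpha$ is attainable by integer-valued $\varepsilon$-DP mechanisms, there is a random $Z\in\mathbb Z^T$ with the same moment bound whose mass function satisfies $e^{-\varepsilon}p(z)\le p(z-g)\le e^\varepsilon p(z)$ for every $g\in\mathcal G$.*

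*Proof.* Draw $w$ uniformly from $[\nu]^{\mathcal G}$, and set
$$Z_\nu=M_\nu(w)-y(w),\qquad Z_\nu^g=M_\nu(w+e_g)-y(w).$$
The second moments of $Z_\nu$ are at most $T\alpha^2$. So a subsequence converges weakly to some $Z$ with $\mathbb E\|Z\|^2\le T\alpha^2$.

The laws of $w$ and $w+e_g$ are at total variation distance $1/\nu$. Hence $Z_\nu^g$ is within distance $1/\nu$ of $Z_\nu+g$, and it converges weakly to $Z+g$ along the same subsequence.

Given $w$, the variables $Z^g_\nu$ and $Z_\nu$ are the same translate of the outputs on two neighboring inputs. Joint convexity of KL divergence gives $\mathrm{KL}(Z_\nu^g\|Z_\nu)\le\rho$. This passes to the limit, since KL divergence is jointly lower semicontinuous under weak convergence [Pos75].

In the second case, the two mass functions are within a factor $e^\varepsilon$ of each other, and they converge pointwise. ∎

### 7.2 Hiding One Jump

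The pointwise inequality behind the next lemma is Kemperman's [Kem69].

**Lemma 7.2.** *For probability laws $P\ll P'$ and a function $\phi$ that is square-integrable under both,*
$$(\mathbb E_P\phi-\mathbb E_{P'}\phi)^2\le2\,\mathrm{KL}(P\|P')\Big(\tfrac13\mathbb E_P\phi^2+\tfrac23\mathbb E_{P'}\phi^2\Big).$$

*Proof.* The function $(x+2)(x\ln x-x+1)-\frac32(x-1)^2$ vanishes at $1$ together with its derivative. Its second derivative is $2(\ln x+1/x-1)\ge0$. So it is nonnegative for $x\ge0$.

With $x=dP/dP'$, this gives $\mathbb E_{P'}\frac{3(x-1)^2}{x+2}\le2\,\mathrm{KL}(P\|P')$. By Cauchy–Schwarz,
$$\big(\mathbb E_{P'}[(x-1)\phi]\big)^2\le\mathbb E_{P'}\Big[\frac{3(x-1)^2}{x+2}\Big]\,\mathbb E_{P'}\Big[\frac{x+2}3\phi^2\Big].\qquad∎$$

**Lemma 7.3.** *Let $\tau$ be uniform on $[m]$, and let $Z\in\mathbb R^m$ be independent of $\tau$ with finite second moment. Let $\iota=I(\tau;Z+Ae_\tau)$ be the mutual information in nats. Then*
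$$\frac{\ln^2m}{\pi^2}\le2\iota\Big(\frac{\mathbb E\|Z\|^2}m+\frac{\lceil\log m\rceil}3\Big).$$

*Proof.* Assume $m\ge2$. Centering $Z$ preserves $\iota$ and does not increase its second moment, so assume $\mathbb EZ=0$. Write $\Sigma=\mathbb EZZ^\top$, $Y=Z+Ae_\tau$ and $h=\lceil\log m\rceil$.

*Revealing the digits.* Put $J_0=[m]$. Split $J_{j-1}$ into two intervals whose lengths differ by at most one, and let $J_j$ be the part containing $\tau$. Singletons are left unchanged. Then $J_h=\{\tau\}$, and $J_j$ determines $J_{j-1}$.

Let $p_j$ be the uniform probability vector on $J_j$, and let $v_j=p_j-p_{j-1}$. Since $p_j=\mathbb E[e_\tau\mid J_j]$ is a martingale,
$$\sum_{j=1}^h\mathbb E\,v_jv_j^\top=\operatorname{Cov}(e_\tau)=\frac\Pi m,\qquad\text{where }\Pi=I-\frac{\mathbf 1\mathbf 1^\top}m. \tag{5}$$
Also $\|v_j\|^2=1/|J_j|-1/|J_{j-1}|$. As there are at most two parts,
$$\mathbb E\big[\|v_j\|^2\mid J_{j-1}\big]\le1/|J_{j-1}|. \tag{6}$$
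Let $P_j$ be the law of $Y$ given $J_j$, and let $\iota_j=\mathrm{KL}(P_j\|P_{j-1})$. The chain rule gives $\sum_j\mathbb E\,\iota_j=\iota$.

*Choosing the tests.* With indices $1\le s,t\le m$, the matrix $A\Pi A^\top$ has entries $\min(s,t)-st/m$. Its last row and column vanish, and the rest is the inverse of the tridiagonal matrix $(-1,2,-1)$. So the nonzero singular values of $A\Pi$ are $1/(2\sin\frac{\pi j}{2m})\ge\frac m{\pi j}$ for $1\le j<m$.

By polar decomposition, there is an orthogonal matrix $U$ with $\operatorname{tr}(U^\top A\Pi)\ge\frac m\pi\ln m$. Set $u_j=Uv_j$. By (5),
$$\sum_j\mathbb E\langle u_j,Av_j\rangle\ge\frac{\ln m}\pi,\qquad\sum_j\mathbb E\,u_j^\top\Sigma u_j\le\frac{\operatorname{tr}\Sigma}m. \tag{7}$$

*Testing one digit.* Fix $J_j$, and let $\phi(y)=\langle u_j,y-Ap_{j-1}\rangle$. Its mean is $\langle u_j,Av_j\rangle$ under $P_j$ and zero under $P_{j-1}$.

Under either law, $Y-Ap_{j-1}=Z+A(e_\sigma-p_{j-1})$ for some random $\sigma\in J_{j-1}$ independent of $Z$. Let $a=|J_{j-1}|$. If $\sigma$ is the $c$-th element of $J_{j-1}$, then
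$$\|A(e_\sigma-p_{j-1})\|^2=\frac1{a^2}\Big(\sum_{s=1}^{c-1}s^2+\sum_{s=1}^{a-c}s^2\Big)\le\frac1{a^2}\sum_{s=1}^{a-1}s^2\le\frac a3 .$$
So under both laws, the second moment of $\phi$ is at most
$$\beta_j=u_j^\top\Sigma u_j+\tfrac13\|v_j\|^2|J_{j-1}| .$$
Lemma 7.2 gives $\langle u_j,Av_j\rangle\le\sqrt{2\iota_j\beta_j}$.

*Summing.* By (6) and (7), $\sum_j\mathbb E\beta_j\le\operatorname{tr}\Sigma/m+h/3$. Cauchy–Schwarz and (7) now yield
$$\frac{\ln m}\pi\le\sum_j\mathbb E\sqrt{2\iota_j\beta_j}\le\sqrt{2\iota\,(\operatorname{tr}\Sigma/m+h/3)}.\qquad∎$$

### 7.3 Hiding Many Jumps

Let $\alpha$ be attainable under $\rho$-zCDP, and take $Z$ from Lemma 7.1.

*Proof of Theorem 3.2(2).* Use the blocks of Section 5.2, with uniform positions $\tau_i$ independent of each other and of $Z$. Let $Y=Z+A\Delta^\tau$. Write $Y_i,Z_i$ for the restrictions to block $i$, and put $\iota_i=I(\tau_i;Y_i)$. Independence of the positions gives
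$$\sum_i\iota_i\le I(\tau;Y)\le\mathbb E_\tau\,\mathrm{KL}(Z+A\Delta^\tau\,\|\,Z)\le\rho .$$

The value of $A\Delta^\tau$ just before block $i$ does not depend on $\tau$. So $Y_i=Z_i\pm D_iAe_{\tau_i}$ up to a deterministic shift. Apply Lemma 7.3 to $\pm Z_i/D_i$. With $h=\lceil\log N\rceil$, it gives
$$\frac{D_i\sqrt{m_i}\ln m_i}\pi\le\sqrt{2\iota_i}\,\sqrt{\mathbb E\|Z_i\|^2+m_iD^2h/3}.$$
Let $\Psi$ be the sum of the left sides, where an empty block contributes zero. By Cauchy–Schwarz,
$$\Psi^2\le2\rho T\,(\alpha^2+D^2h/3). \tag{8}$$

We claim that $\sqrt{m_i}\ln m_i\ge\sqrt{N_i}\ln(N_i/2)$. If $N_i<2$, the right side is negative. If $m=m_i\ge2$, then
$$\sqrt{\frac m{m+1}}\,\ln m\ \ge\ \ln m-\frac{\ln m}{2m}\ \ge\ \ln m+\ln\frac34\ \ge\ \ln\frac{m+1}2,$$
and the claim follows from $2\le N_i<m+1$. Using (2) and $\ln2+1/e<\ln3$, we obtain
$$\Psi\ge\frac1\pi\sqrt{\frac TV}\sum_iD_i^2\ln\frac{N_i}2\ge\frac{\sqrt{TV}}\pi\ln\frac N3 .$$
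Substituting this into (8) proves the bound. ∎

*Proof of Theorem 3.2(3).* Center $Z$, and let $\Sigma$ be its covariance. Apply Lemma 7.2 to the laws of $Z+g$ and $Z$, with $\phi=\langle u,\cdot\rangle$. It gives
$$\langle u,g\rangle^2\le2\rho\big(u^\top\Sigma u+\langle u,g\rangle^2/3\big).$$
For $\rho\le1$, it follows that $\langle u,g\rangle^2\le6\rho\,u^\top\Sigma u$ for all $u\in\mathbb R^T$ and $g\in\mathcal G$.

Let $u$ have independent uniform signs in its first $q$ coordinates and zeros elsewhere. Let $g_t=D(1+u_t)/2$ for $t<q$, and keep $g$ constant afterwards. Then $g\in\mathcal G$, $\mathbb E\langle u,g\rangle=qD/2$, and $\mathbb E\,u^\top\Sigma u\le T\alpha^2$. Thus $\alpha^2\ge q^2D^2/(24\rho T)$. Since $qD^2\ge V/2$, this is at least $V/(96\rho N)$. ∎

*Completing the proof of Theorem 3.2.* Let $\rho\le1$. Part (2) says that $2\rho\alpha^2/V\ge a^2-b$, where $a=\frac1\pi\ln(N/3)$ and $b\le\frac23\lceil\log N\rceil$. For $N\ge9$ we have $b/a=O(1)$, so
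$$\alpha\sqrt{2\rho/V}\ge a-b/a=\tfrac1\pi\ln N-O(1).$$
For $N<9$, the same conclusion is trivial. Together with part (1), this gives the additive estimate. It also gives the $\Theta$ estimate when $N$ exceeds an absolute constant, and part (3) covers smaller $N$. ∎

## 8 Pure Differential Privacy

We now prove Theorem 3.4, starting with the mechanism.

### 8.1 Upper Bound

Let $h=\lceil\log N\rceil$. Release the following values, each with independent Laplace noise of scale $(h+1)k/\varepsilon$:

- the sums over all aligned dyadic intervals of lengths $1,2,\dots,2^{h-1}$;
- the prefix sums whose lengths are positive multiples of $2^h$.

Each of the $h$ dyadic levels has $\ell_1$ sensitivity at most $k$. There are at most $T/N\le k/D$ released prefix sums, and each has sensitivity at most $D$. The total sensitivity is at most $(h+1)k$, so the release is $\varepsilon$-DP.

Every prefix sum is a sum of at most $h+1$ released values, all available by that time. Hence $\mathsf{MaxSE}\le\sqrt2\,(h+1)^{3/2}k/\varepsilon$.

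### 8.2 Lower Bound

We use two known results.

**Theorem 8.1 ([HL26, Theorem 1] with $\varepsilon=1$, $\delta=0$).** *There are absolute constants $c,C_0>0$ such that, for $m\ge C_0$, every $1$-DP mechanism for the prefix sums of $x\in\{0,1\}^m$ has mean squared error at least $c\ln^3m$ on some input.*

**Theorem 8.2 (Plünnecke's inequality, in the form of [Pet12]).** *Let $E,K$ be finite nonempty subsets of an abelian group, with $|E+K|\le(1+\theta)|E|$. Then some nonempty $X\subseteq E$ satisfies $|X+jK|\le(1+\theta)^j|X|$ for all $j\ge1$, where $jK$ is the $j$-fold sumset.*

For a random $W\in\mathbb Z^m$, write $\operatorname{rms}(W)=(\mathbb E\|W\|^2/m)^{1/2}$. Suppose that shifting by any $\pm Ae_t$ changes its mass function by a factor at most $e^\beta$, where $0<\beta\le1$. Then $x\mapsto Ax+W/\lfloor1/\beta\rfloor$ is $1$-DP. By Theorem 8.1, for an absolute constant $c_1>0$ and $m\ge C_0$,
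$$\operatorname{rms}(W)\ge c_1\ln^{3/2}(m)/\beta. \tag{9}$$

*Proof of the lower bound in Theorem 3.4.* Let $\alpha_0$ be attainable under $\varepsilon$-DP. Restrict to histograms supported on $\{0,D\}$-valued vectors. Divide the output by $D$ and round it to integers, which at most doubles the rescaled error.

Lemma 7.1, with parameters $(1,q)$, gives $Z\in\mathbb Z^T$ with $\alpha:=\operatorname{rms}(Z)\le2\alpha_0/D$. Its mass function $p$ changes by a factor at most $e^\varepsilon$ under any shift $\pm g$, where $g$ is binary with at most $q$ flips. Since $qD\ge k/2$, it suffices to prove $\alpha=\Omega(q\ln^{3/2}(N)/\varepsilon)$.

Applying (9) to $Z$ proves this when $q<224$, because $T\ge N$. It also gives $\alpha\ge8$ when $C$ is large enough. So assume $q\ge224$. Take $s=\lfloor q/2\rfloor\ge112$ consecutive blocks of length $m=\lfloor T/s\rfloor\ge\lfloor N\rfloor$.

*Selecting a block.* Let $K_0=\{0,Ae_0,\dots,Ae_{m-1}\}\subset\mathbb Z^m$ and $K=K_0-K_0$. The set $K$ is symmetric and contains $K_0$, and its elements have norm at most $\sqrt m$. A concatenation of $s$ elements of $K_0$, padded with zeros, has at most $2s\le q$ flips. So shifting all blocks at once by elements of $K$ changes $p$ by a factor at most $e^{2\varepsilon}$.

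Let $p_i(z)$ be the maximum of $p$ over all such shifts of $z$ in the first $i$ blocks. Then
$$p=p_0\le p_1\le\dots\le p_s\le e^{2\varepsilon}p .$$
The $s$ increments of $\|p_i\|_1$ sum to at most $e^{2\varepsilon}-1\le7\varepsilon$. The blocks $Z_i$ of $Z$ satisfy $\sum_i\mathbb E\|Z_i\|^2\le2sm\alpha^2$. By Markov's inequality, some $i$ has both
$$\|p_i\|_1-\|p_{i-1}\|_1\le21\varepsilon/s\qquad\text{and}\qquad\mathbb E\|Z_i\|^2\le6m\alpha^2 .$$

Let $f$ be the marginal of $p_{i-1}/\|p_{i-1}\|_1$ on block $i$. For a function on $\mathbb Z^m$, write $f^+(z)=\max_{a\in K}f(z-a)$. A maximum of sums is at most the sum of the maxima, and $\|p_{i-1}\|_1\ge1$. Hence
$$\|f^+\|_1\le1+21\varepsilon/s,\qquad\sum_zf(z)\|z\|^2\le6e^2m\alpha^2\le\sigma^2,\qquad\text{where }\sigma=\sqrt{45m}\,\alpha .$$

*Finding a set with small expansion.* Let $\chi(z)=\min\{1,\max\{0,3-\|z\|/\sigma\}\}$ and $\bar f=f\chi$. Then $\bar f$ vanishes outside the ball of radius $3\sigma$. Markov's inequality gives $\|\bar f\|_1\ge3/4$.

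Since $\chi$ is $(1/\sigma)$-Lipschitz, $\bar f^+\le f^+(\chi+\sqrt m/\sigma)$. Using $f^+\ge f$ and $\chi\le1$, we get
$$\|\bar f^+\|_1\le\|\bar f\|_1+\frac{21\varepsilon}s+\frac1\alpha\le(1+\theta)\|\bar f\|_1,\qquad\text{where }\theta=\frac{28\varepsilon}s+\frac2\alpha\le\frac12 .$$
For every $u>0$ we have $\{\bar f^+>u\}=\{\bar f>u\}+K$. Integrating over $u$ shows that some nonempty level set $E$ of $\bar f$ satisfies $|E+K|\le(1+\theta)|E|$. Take $X\subseteq E$ from Theorem 8.2.

*Building private noise.* Let $d(z)=\min\{j\ge0:z\in X+jK\}$. This is finite because $K$ generates $\mathbb Z^m$. It changes by at most one under shifts in $K$, and $|\{d\le v\}|\le e^{\theta v}|X|$ for all $v\ge0$.

In the spirit of the $K$-norm mechanism [HT10], let $W$ have mass function proportional to $e^{-2\theta d(z)}$. The normalizing sum is at least $|X|$. Writing $e^{-2\theta d}=\int_d^\infty2\theta e^{-2\theta v}dv$ shows that the sum is finite, and that for $u\ge0$,
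$$\Pr[d(W)\ge u]\le\frac1{|X|}\int_u^\infty2\theta e^{-2\theta v}\,|\{d\le v\}|\,dv\le2e^{-\theta u}.$$
Thus $\mathbb E\,d(W)^2\le4/\theta^2\le\alpha^2$. Since $\|W\|\le3\sigma+\sqrt m\,d(W)$, we obtain $\operatorname{rms}(W)\le22\alpha$.

Now (9) applies to $W$ with $\beta=2\theta$, and gives
$$c_1\ln^{3/2}m\le44\,\alpha\theta=44\Big(\frac{28\varepsilon\alpha}s+2\Big).$$
When $C$ is large enough, the constant term is at most half of the left side. Hence $\alpha=\Omega(s\ln^{3/2}(m)/\varepsilon)=\Omega(q\ln^{3/2}(N)/\varepsilon)$. ∎

## 9 Error Bounds for Cardinality Estimation

**Corollary 9.1.** *The upper and lower bounds of Theorems 3.2 and 3.4 hold for the following problems, with the lower bounds applying to guarantees that hold for all universe or graph sizes.*

1. *$\mathsf{CountDistinct}$ with flippancy at most $k$, taking $D=1$.*
2. *$\mathsf{DegreeCount}$ with at most $k$ updates per edge, taking $D=1$. Here the upper bounds lose a factor $\sqrt2$ under zCDP and a factor $2$ under pure DP.*
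3. *$\mathsf{TriangleCount}$ with degrees at most $D+1$ and triangle contribution at most $k$.*

Neighboring streams differ in all updates of one item or edge. The triangle contribution of an edge is the total variation over time of the number of triangles containing it. For $\mathsf{DegreeCount}$, the error is the largest error of any vertex.

*Proof.* For the upper bounds, use our mechanisms in the reductions of [AJS26, Section 6.3]. Those reductions accept any counting mechanism for $\mathcal S_{D,k}$-streams, and their truncation step makes the first two problems private on all streams. For degrees, each vertex is given half the privacy budget. For triangles, an edge lies in at most $D$ triangles, so the sensitivity vectors belong to $\mathcal S_{D,k}$.

For the lower bounds, we embed the histogram problem of size $\nu$.

1. Create $\nu$ items for each $g\in\mathcal G$. The first $w_g$ of them are present exactly when $g_t=1$, and the others receive no updates. The number of distinct elements is $y(w)$.
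2. Use the same construction, with the items being edges of a star. The degree of the center is $y(w)$.
3. Create $\nu$ disjoint gadgets for each $g\in\mathcal G$, each on vertices $a,b,c_1,\dots,c_D$. The edges $ac_i$ are always present. The edge $bc_i$ is present at time $t$ exactly when $i\le g_t$. In the first $w_g$ gadgets, also insert $ab$ at time $0$. A gadget has $g_t$ triangles if it contains $ab$, and none otherwise, so the triangle count is $y(w)$. Degrees are at most $D+1$. Each edge has contribution at most $\sum_t|g_t-g_{t-1}|\le k$.

In each case, neighboring histograms give neighboring streams. So any error guarantee for the cardinality problem is attainable, and Sections 7 and 8.2 apply. ∎

## 10 Analytical Comparison of Bounds

Take $D=1$ and $\rho=\frac12$. For $k=T^a$ with fixed $0<a<1$, Table 2 lists the leading coefficient of $\frac1\pi\sqrt k\ln T$ in $\mathsf{MaxSE}$.

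**Table 2.** Leading coefficients for $k=T^a$.

| Bound | Coefficient |
|---|---|
| Square root, as analyzed in [AJS26] | $1$ |
| Trees [AJS26] | $2.76\sqrt{1-a}$ |
| Square root, exact (Corollary 6.2) | $\sqrt{1-a}$ |
| Optimum over all mechanisms (Theorem 3.2) | $1-a$ |

The improvement is unbounded as $k$ approaches $T$. For $k=T/\log T$, the best bound in [AJS26] is $\sqrt T$, while the optimum is $\Theta(\sqrt{T/\log T}\,\log\log T)$. The gain is also visible at moderate sizes. For $T=2^{20}$ and $k=2^{10}$, their explicit square-root bound is $5.48\sqrt k$ and ours is $3.43\sqrt k$.

## 11 Conclusion

The optimal error on $\mathcal S_{D,k}$-streams is that of standard continual counting over about $DT/k$ steps, scaled by $\sqrt V$ under zCDP and by $\Theta(k)$ under pure DP. Three questions remain open.

**Constants.** We do not determine the additive constant in Theorem 3.2, or the leading constant under pure DP.

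**Degree Histograms.** The factor $\sqrt2$ comes from the two endpoints of an edge. Our lower bound examines only one vertex.

**Small Universes.** The reduction to additive noise lets the number of items grow. Smaller error may be possible when that number is bounded.
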